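\documentclass[aps,prx,twocolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{\vert{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}\vert}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Generalization of Quantum Classifiers: \\ an Elementary Derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum classifier is a measurement chosen by looking at finitely many labelled states. Banchi, Pereira and Pirandola showed that its generalization error is controlled by the R\'enyi mutual information $I_2(X{:}Q)$ between the classical input and the quantum state. Their proof combines Rademacher complexity, Helstrom's theorem, operator convexity and operator monotonicity. Here we give a short, self-contained proof that needs none of these tools. Once the Born rule is expanded in a suitable fixed basis, the bound follows from the Cauchy--Schwarz inequality, the variance of a sample mean, and the same classical tail estimate that underlies the original proof. A single argument covers any number $N_C$ of classes. It also reduces the leading term of the original bound by a factor $2$ for two classes, and by a factor $4\sqrt{N_C}$ in general.
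\end{abstract}

\maketitle

\section{Introduction}

How many labelled examples are needed to learn a good measurement? For a fixed embedding $x\mapsto\rho(x)$ of classical inputs into quantum states, Banchi, Pereira and Pirandola \cite{bpp} proved that the generalization error of a binary classifier trained on $T$ examples is at most of order $\sqrt{2^{I_2(X:Q)}/T}$. Their theorem has since been used in the study of transfer learning \cite{transfer} and adversarial learning \cite{adversarial}.

All the derivations of this theorem that we know follow the same route. A general result of learning theory \cite{ssbd}, which rests on a tail estimate and on symmetrization with a second sample, reduces the problem to a Rademacher complexity. The optimization over measurements turns this complexity into the average trace norm of a randomly signed sum of states. Operator inequalities then move the average inside a matrix square root. This is the method of Ref.~\cite{bpp} and of the later review \cite{review}, where the last step is phrased through operator Khintchine inequalities. That step has a shortcut if one accepts the Hilbert space dimension in place of $2^{I_2(X:Q)}$ \cite{chy,catak}, but the resulting statement is weaker. Other information-theoretic bounds \cite{caro,dwh} involve a different quantity, the information that a learner retains about its training data.

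Here we prove the theorem by estimating the difference between true and empirical risks directly. In Sec.~\ref{s:background} we fix the setting. In Sec.~\ref{s:main} we state the result, which contains both the binary and the multiclass bounds of Ref.~\cite{bpp}. In Sec.~\ref{s:compare} we compare the derivation with the earlier ones and identify the sources of its ingredients. Section~\ref{s:conc} concludes. The complete proof of the bound is in Appendix~\ref{s:proof}, and some immediate extensions are in Appendix~\ref{s:further}.

\section{Supervised Classification with Linear Loss}\label{s:background}

We use the setting and notation of Ref.~\cite{bpp}. A class $c\in\{1,\dots,N_C\}$ and a discrete input $x$ have an unknown joint distribution $P(c,x)$, with marginal $P(x)$. Each input is mapped to a density operator $\rho(x)$ on a finite-dimensional space $Q$. A classifier is a positive operator-valued measure (POVM) $\Pi=\{\Pi_c\}$, so $\Pi_c\geq0$ and $\sum_c\Pi_c=\openone$. Its loss is the probability of a wrong answer,
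\begin{equation}
	\ell_\Pi(c,x)=1-\Tr[\Pi_c\rho(x)]\in[0,1].
	\label{e:loss}
\end{equation}

The training set $\mathcal T$ consists of $T$ independent pairs $z_k=(c_k,x_k)$ drawn from $P$. The true and empirical risks are
\begin{align}
	R(\Pi)&=\E_{z\sim P}\,\ell_\Pi(z), &
	R^{\mathcal T}(\Pi)&=\frac1T\sum_{k=1}^T\ell_\Pi(z_k).
\end{align}
Fix a minimizer $\Pi^*$ of $R$, and let $\Pi^{\mathcal T}$ be any minimizer of $R^{\mathcal T}$. The {\it generalization error} is
\begin{equation}
	\mathcal G^{\mathcal T}=R(\Pi^{\mathcal T})-R(\Pi^*).
\end{equation}
Logarithms without a subscript are natural.

\section{Quantum information bound on the generalization error}\label{s:main}

The embedding enters the bound through the positive operator
\begin{equation}
	\Omega=\sum_xP(x)\rho(x)^2 .
	\label{e:Omega}
\end{equation}
Appendix~\ref{s:proof} establishes the following result.

\begin{thm}\label{t:main}
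For any embedding, any number of classes and any $0<\delta<1$, with probability at least $1-\delta$ over the training set,
\begin{equation}
	\mathcal G^{\mathcal T}\leq\sqrt{\frac{\mathcal B}{T}}+\sqrt{\frac{2\log(1/\delta)}{T}},
	\label{e:main}
\end{equation}
where
\begin{equation}
	\mathcal B=\big(\Tr\sqrt\Omega\big)^2=2^{I_2(X:Q)}.
	\label{e:B}
\end{equation}
\end{thm}

Theorem~1 of Ref.~\cite{bpp} is the same statement for $N_C=2$, with the larger first term $2\sqrt{\mathcal B/T}$. The multiclass bound obtained from Theorem~2 of that paper has first term $4\sqrt{N_C\mathcal B/T}$. Both follow from \eqref{e:main}, which makes no assumption on the class probabilities.

The second equality in \eqref{e:B}, noted in Ref.~\cite{bpp}, is a direct evaluation. For the state $\rho_{XQ}=\sum_xP(x)\ket x\!\bra x\otimes\rho(x)$, the 2-R\'enyi mutual information is defined by \cite{berta}
\begin{equation}
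	I_2(X{:}Q)=2\log_2\Tr\sqrt{\Tr_X\big(\rho_X^{-1/2}\rho_{XQ}^2\,\rho_X^{-1/2}\big)},
\end{equation}
with inverses taken on the support. The operator in parentheses equals $\sum_xP(x)\ket x\!\bra x\otimes\rho(x)^2$, and its partial trace is $\Omega$.

The idea behind \eqref{e:main} is to evaluate the trace in \eqref{e:loss} in an eigenbasis $\{\ket i\}$ of $\Omega$, with eigenvalues $\eta_i$. The $i$th term is then an inner product of two vectors. One depends only on the measurement and has length at most one. The other depends only on the data and has mean squared length $\eta_i$. Averaging the second vector over $T$ samples leaves an expected error of at most $\sqrt{\eta_i/T}$, which no choice of measurement can amplify. These errors add up to $\sum_i\sqrt{\eta_i/T}=\sqrt{\mathcal B/T}$.

\section{Comparison with earlier derivations}\label{s:compare}

\emph{No random signs are needed}: the difference between true and empirical risks is already an average of independent, centred terms. Because the loss is linear in the state, the cross terms in the relevant second moment vanish as they stand. Symmetrization and Rademacher complexity can therefore be dropped.

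\emph{No optimal measurement is needed}: Ref.~\cite{bpp} uses a Helstrom argument for two classes. For more classes it uses a separate argument, based on H\"older's inequality and $\|\Pi_c\|_\infty\leq1$ for each $c$. We use only $\sum_c\Pi_c^2\leq\openone$, which constrains all outcomes together. This is why there is a single case, and why $N_C$ is absent from \eqref{e:main}.

\emph{No operator convexity or monotonicity is needed}: in Refs.~\cite{bpp,review} one must average the square root of a random operator, whose eigenvectors change with the sample. Our basis is fixed before the sample is drawn, so we only average square roots of numbers. The states $\rho(x)$ need not commute with each other or with $\Omega$.

\emph{One classical step remains}: we keep the bounded differences inequality of Hoeffding and McDiarmid \cite{hoeffding,mcdiarmid}, which earlier derivations use inside the Rademacher theorem that they quote. An estimate of this kind is part of the statement itself. Take a constant embedding, so that $\mathcal B=1$, and two classes with probabilities $(1\pm\epsilon)/2$. Then $\mathcal G^{\mathcal T}=\epsilon$ whenever the rarer class has a strict majority in $\mathcal T$, so the theorem implies a Gaussian tail bound for coin tosses. We include the short standard proof of the inequality.

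\emph{The ingredients have precedents}: our model is the classical bound $\sum_i\sqrt{p_i/T}$ on the expected $\ell_1$ error of an empirical distribution, which is obtained one coordinate at a time and then combined with McDiarmid's inequality (see, e.g., Ref.~\cite{bk}). We replace coordinates by matrix columns. Sums of row or column lengths in an optimized basis are a known way to express the trace norm \cite{aep}. A second-moment calculation without symmetrization also appears in the quantum soft covering bound of Cheng and Gao \cite{chenggao}. That bound concerns unlabelled states and uses a weighted H\"older inequality for Schatten norms to reach a sandwiched R\'enyi information. The contribution of the present paper is Lemma~\ref{l:mean}, which applies the column estimate to the class and the state jointly and yields $\mathcal B$ at once for all POVMs.

\section{Conclusions}\label{s:conc}

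We have derived the generalization bound of Ref.~\cite{bpp} from elementary facts about vectors and real random variables. The derivation explains the form of the bound: each eigenvalue of $\Omega$ bounds the variance of one column of the labelled state, and $\sqrt{\mathcal B}$ bounds the sum of the corresponding standard deviations. It also shows that a training set of size $T\gg2^{I_2(X:Q)}$ suffices however many classes there are.

\appendix

\section{Complete derivation}\label{s:proof}

\subsection{Classical tail estimate}

The following lemma and its proof are standard \cite{hoeffding,mcdiarmid}.

\begin{lemma}\label{l:tail}
Let $F$ be a real function of independent random variables $z_1,\dots,z_T$ that changes by at most $2/T$ when any one of them is changed. Then, for $t>0$,
\begin{equation}
	\Pr[F>\E F+t]\leq e^{-Tt^2/2}.
	\label{e:tail}
\end{equation}
\end{lemma}

\noindent{\it Proof:} Let $Y$ take values in an interval of length $2/T$, and set $\phi(\lambda)=\log\E e^{\lambda Y}$. Then $\phi(0)=0$ and $\phi'(0)=\E Y$. Moreover, $\phi''(\lambda)$ is the variance of $Y$ under the distribution reweighted by $e^{\lambda Y-\phi(\lambda)}$. This variance is at most $1/T^2$, since $Y$ lies within $1/T$ of the midpoint of the interval. Hence
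\begin{equation}
	\E e^{\lambda Y}\leq e^{\lambda\E Y+\lambda^2/(2T^2)}.
\end{equation}
Apply this to $F$ as a function of $z_T$, with the other variables fixed. The average of $F$ over $z_T$ again changes by at most $2/T$ in each remaining variable, so we can continue with $z_{T-1},\dots,z_1$. The result is $\E e^{\lambda F}\leq e^{\lambda\E F+\lambda^2/(2T)}$. Markov's inequality with $\lambda=Tt$ gives \eqref{e:tail}. $\hfill\square$

\subsection{Deviation of the empirical risk}

Write $D(\Pi)=R(\Pi)-R^{\mathcal T}(\Pi)$. All of the quantum part of the proof is in the next lemma.

\begin{lemma}\label{l:mean}
With the supremum taken over all POVMs,
\begin{equation}
	\E\sup_\Pi|D(\Pi)|\leq\frac{\Tr\sqrt\Omega}{\sqrt T}.
	\label{e:mean}
\end{equation}
\end{lemma}

\noindent{\it Proof:} Let $\{\ket i\}$ be an orthonormal basis of $Q$ with $\Omega\ket i=\eta_i\ket i$, and let $\{\ket c\}$ be the standard basis of $\mathbb C^{N_C}$. Define the vectors
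\begin{align*}
	u_i(\Pi)&=\sum_c\ket c\otimes\Pi_c\ket i, &
	v_i(c,x)&=\ket c\otimes\rho(x)\ket i .
\end{align*}
The eigenvalues of $\Pi_c$ lie in $[0,1]$, so $\sum_c\Pi_c^2\leq\sum_c\Pi_c=\openone$. Thus
\begin{align}
	\sum_i\langle u_i(\Pi),v_i(c,x)\rangle&=\Tr[\Pi_c\rho(x)],\label{e:born}\\
	\|u_i(\Pi)\|^2&=\sum_c\bra i\Pi_c^2\ket i\leq1,\label{e:u}\\
	\E_{z\sim P}\|v_i(z)\|^2&=\bra i\Omega\ket i=\eta_i.\label{e:v}
\end{align}
Let $w_i=\frac1T\sum_k[v_i(z_k)-\E v_i(z_k)]$ be the error of the sample mean of $v_i$. By \eqref{e:born}, the Cauchy--Schwarz inequality and \eqref{e:u},
\begin{equation}
	|D(\Pi)|=\Big|\sum_i\langle u_i(\Pi),w_i\rangle\Big|\leq\sum_i\|w_i\|,
	\label{e:cs}
\end{equation}
and the right-hand side does not depend on $\Pi$. Variances of independent vectors add, so \eqref{e:v} gives
\begin{equation}
	(\E\|w_i\|)^2\leq\E\|w_i\|^2\leq\frac1{T^2}\sum_k\E\|v_i(z_k)\|^2=\frac{\eta_i}T .
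	\label{e:var}
\end{equation}
Therefore $\E\sup_\Pi|D(\Pi)|\leq\sum_i\sqrt{\eta_i/T}$, which is \eqref{e:mean}. $\hfill\square$

\bigskip

\noindent{\it Proof of Theorem~\ref{t:main}:} Since $R^{\mathcal T}(\Pi^{\mathcal T})\leq R^{\mathcal T}(\Pi^*)$,
\begin{equation}
	\mathcal G^{\mathcal T}\leq D(\Pi^{\mathcal T})-D(\Pi^*)\leq\sup_\Pi D(\Pi)-D(\Pi^*)=:F .
\end{equation}
The POVM $\Pi^*$ does not depend on the sample, so $\E D(\Pi^*)=0$, and Lemma~\ref{l:mean} gives $\E F\leq\sqrt{\mathcal B/T}$. The loss lies in $[0,1]$, so replacing one training pair changes every $D(\Pi)$ by at most $1/T$, and $F$ by at most $2/T$. Lemma~\ref{l:tail} with $t=\sqrt{2\log(1/\delta)/T}$ now gives \eqref{e:main}. The identity \eqref{e:B} was checked in Sec.~\ref{s:main}. $\hfill\square$

\section{Further consequences}\label{s:further}

\emph{Uniform deviation}: Lemma~\ref{l:tail} also applies to $F=2\sup_\Pi|D(\Pi)|$. Together with Lemma~\ref{l:mean}, it shows that with probability at least $1-\delta$ every POVM satisfies
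\begin{equation}
	|R(\Pi)-R^{\mathcal T}(\Pi)|\leq\sqrt{\frac{\mathcal B}T}+\sqrt{\frac{\log(1/\delta)}{2T}} .
\end{equation}
This implies the version of the theorem used in Ref.~\cite{adversarial}.

\emph{Balanced training sets}: the proof in Ref.~\cite{bpp} assumes identically distributed pairs, while the main text there also considers a fixed number of examples per class. Appendix~\ref{s:proof} covers both situations. It holds without change for independent $z_k\sim P_k$ with $\frac1T\sum_kP_k=P$, which is enough for \eqref{e:cs}, \eqref{e:var} and $\E D(\Pi^*)=0$. In particular, when the numbers $TP(c)$ are integers, one may draw exactly $TP(c)$ inputs from each $P(x|c)$.

\emph{Continuous inputs and infinite dimension}: let $\rho(x)$ be a measurable family of states on a separable Hilbert space, with an integral in \eqref{e:Omega} and $\mathcal B<\infty$. Since $\Tr\Omega\leq1$, the operator $\Omega$ still has an orthonormal eigenbasis. The estimate $\sum_i\E\|v_i\|\leq\sqrt{\mathcal B}$ justifies exchanging sums and expectations in Lemma~\ref{l:mean}. The suprema are measurable because, for fixed labels, they are continuous functions of the training states in trace norm. The proof is otherwise the same.

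\end{document}
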